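# Adversary-Robust Learning at Capacity: Stable List Decoding of Directional Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a parameter server whose $N$ workers each report noisy derivatives of $f:\mathbb R^d\to\mathbb R$ along one fixed, public direction. At least $d$ honest workers are needed even if the server knows who they are. We show that $d+\epsilon N$ suffice when it does not, even if the others collude and form a majority. Our fully asynchronous algorithm, FIT-SPLIT, returns a list of constant size. For smooth nonconvex objectives, its best point has expected gradient norm $O(T^{-1/4})$ with first-order feedback and $O(T^{-1/6})$ with zeroth-order feedback, after $O(T)$ replies. The main ingredient is a real linear code with scalar symbols that is list decodable up to capacity in polynomial time, with list size and noise amplification depending only on $\epsilon$. We also show that the robustness condition behind existing sign-based methods asymptotically requires 76% of the workers to be honest, for every choice of directions.

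## 1 Introduction

Directional derivatives are among the cheapest forms of feedback in distributed learning. If every worker is assigned one direction, every message is a scalar and the server stores one number per worker. The replies then form a noisy linear encoding of the gradient, in which adversarial workers may overwrite their own entries. The basic design question is how many honest workers such a system needs.

Paul et al. (2026) introduced FAR-SIGN, a fully asynchronous method for this setting. It relies on the $\ell_1$ condition of Fawzi et al. (2014) and Ganesh et al. (2023), which also underlies decoding by linear programming. Gaussian directions satisfy this condition only up to an adversarial fraction of about $0.239$ (Dwork et al., 2007; Karmalkar and Price, 2019). Reed–Solomon constructions, used in coded gradient methods (Chen et al., 2018), need only $(N+d)/2$ honest workers. However, their Vandermonde submatrices can be exponentially ill-conditioned (Pan, 2016), which makes them unsuitable for noisy feedback.

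Below $(N+d)/2$ honest workers, the gradient is not identifiable (Fawzi et al., 2014), and the goal becomes a short list containing a good answer (Charikar et al., 2017). General algorithms for list-decodable regression use $d^{\mathrm{poly}(1/p)}$ measurements when a fraction $p$ is honest (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Algebraic list decoders reach the optimal threshold $d+\epsilon N$, called capacity, for bundled symbols (Guruswami and Rudra, 2008) and, recently, for Reed–Solomon codes (Brakensiek et al., 2026; Jeronimo, 2026). They require the honest entries to be exact. Stable recovery near this threshold is known when the honest set is given (Wang, 2014) or the errors are random (Donoho et al., 2013). We know of no efficient method that reaches it under both worst-case errors and noise.

**Table 1: Comparison of methods with one fixed direction per worker.** Here $d$ is proportional to $N$.

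| Method | Honest workers needed | Unknown honest set | Noise amplification | Output |
|---|---|---|---|---|
| $\ell_1$ condition (FAR-SIGN) | at least about $0.76N$ (Thm. 2.6) | ✓ | constant for random designs | one point |
| Reed–Solomon decoding | $(N+d)/2$ | ✓ | exponential | one point |
| Reed–Solomon list decoding | $d+\epsilon N$ | ✓ | exact data only | list |
| Gaussian frames (Wang, 2014) | $d+\epsilon N$ | ✗ | constant | one point |
| **FIT-SPLIT (Thms. 2.1, 2.3)** | $d+\epsilon N$ | ✓ | **constant** | **constant-size list** |

The **main contributions** are the following.

1. **Stable list decoding at capacity.** We design directions and a polynomial-time decoder that recovers every vector approximately consistent with $d+\epsilon N$ replies. The decoder needs no knowledge of the noise level or the size of the corruptions.
2. **Learning against an adversarial majority.** FIT-SPLIT attains the convergence exponents of FAR-SIGN with an asymptotically minimal number of honest workers and no reference data.
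3. **A limit for the $\ell_1$ condition.** In high dimension, no choice of directions improves on the Gaussian threshold $0.239$.

## 2 Problem Setup, FIT-SPLIT Algorithm, and Main Results

### 2.1 Problem Setup

Worker $w\in[N]$ has a direction $a_w\in\mathbb R^d$, and $A$ is the matrix with rows $a_w^\top$. The adversary sees $A$ and then fixes the honest set $H\subseteq[N]$. An honest worker returns an estimate of $a_w^\top\nabla f$ at a possibly stale iterate. The other workers return arbitrary numbers and may use the entire history, including the server's past random choices.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $y_H$ for the restriction of $y$ to $H$. We work in exact real arithmetic. *Polynomial time* means $O_\epsilon(N^3)$ arithmetic operations and comparisons, plus $O_\epsilon(1)$ eigendecompositions and least-absolute-deviation fits of size $O_\epsilon(N)$. The decoder uses a table of $O_\epsilon(N^2)$ numbers that is fixed offline together with $A$.

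### 2.2 FIT-SPLIT Algorithm

The server keeps a moving average $y(w)$ of each worker's replies. A subroutine $\mathsf{Fit}(I,y)$, constructed in Appendix B, takes a set $I\subseteq[N]$ of provisionally trusted workers. It returns a gradient estimate $\hat g$, a radius $r$ measuring disagreement within $I$, and a bounded number of subsets of $I$, called its *children*.

**Algorithm 1: FIT-SPLIT**

**Input:** initial point $x_0$, stepsizes $\alpha,\beta$, run length $T$.

Start with a queue containing only $[N]$. While it is nonempty, remove a set $I$ and perform the following run.

1. Start from $x_0$ and $y_0=0$.
2. For $n=0,\dots,T-1$:
   - Compute $\hat g_n$, $r_n$ and the children with $\mathsf{Fit}(I,y_n)$.
   - With probability $1/(n+1)$, replace the run's stored record by $x_n$ and these children.
   - If $\|\hat g_n\|>3r_n$, set $x_{n+1}=x_n-\alpha\hat g_n/\|\hat g_n\|$. Otherwise set $x_{n+1}=x_n$.
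   - Receive the next reply $Y$, from worker $w$. Replace it by $0$ if it refers to an earlier run. Set $y_{n+1}(w)=(1-\beta)y_n(w)+\beta Y$, keep the other entries, and send $x_{n+1}$ to $w$.
3. Add the stored point to the output list $\mathcal X$ and the stored children to the queue.

**Key features.** Every iteration consumes one reply, so the server never waits for a quorum. If $I$ contains enough honest workers and its disagreement is comparable to the noise, then $\hat g$ is accurate. If the disagreement is much larger, some child discards a constant fraction of all workers, nearly all of them adversarial. This can happen only a bounded number of times in succession.

### 2.3 Main Results: Stable Decoding and Convergence Rates

**Theorem 2.1 (Stable list decoding at capacity).** For every $\epsilon\in(0,1)$ there are constants $N_0,\ell,C$ with the following property. For all $N\ge N_0$ and $1\le d\le(1-\epsilon)N$, there are a matrix $A\in\mathbb R^{N\times d}$ with $\|A\|\le1$ and a deterministic polynomial-time decoder. It maps each $y\in\mathbb R^N$ to a list $\mathcal D(y)$ of at most $\ell$ vectors such that
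$$
\min_{\hat g\in\mathcal D(y)}\|\hat g-g\|\le C\,\|(y-Ag)_H\|
$$
for every $g\in\mathbb R^d$ and every $H\subseteq[N]$ with $|H|\ge d+\epsilon N$.

**Remark 2.2 (Sparse recovery).** The theorem gives stable list recovery of all $k$-sparse vectors from $k+\lceil\epsilon N\rceil$ measurements, whereas unique recovery needs $\min\{2k,N\}$. Take $d=N-k-\lceil\epsilon N\rceil$, and let the rows of $\Phi$ be an orthonormal basis of $\operatorname{range}(A)^\perp$. Given $\Phi x+\xi$, put $y=\Phi^\top(\Phi x+\xi)$. Then $y=x+\Phi^\top\xi+Ag$ for some $g$. Hence one of the vectors $y-A\hat g$ lies within $(C+1)\|\xi\|$ of $x$.

The learning result uses two assumptions, following the model of Paul et al. (2026).

**Assumption 1 (Objective).** The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Feedback).** Let $\mathcal F_n$ be the history before the $n$-th responder is revealed, including the staleness values $\tau_n^{(w)}$. Given $\mathcal F_n$, the responder is uniform on $[N]$. Given also that it is an honest worker $w$, its reply has variance at most $\sigma_w^2$ and mean within $B_w$ of $a_w^\top\nabla f(x_{n-\tau_n^{(w)}})$. All staleness values are bounded by an integer-valued random variable $\tau$ with $\bar\tau^2:=\mathbb E\tau^2<\infty$.

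Put $\sigma^2=\sum_{w\in H}\sigma_w^2$ and $B^2=\sum_{w\in H}B_w^2$.

**Theorem 2.3 (Convergence rate).** Let $A$ and $\ell$ be those constructed for Theorem 2.1. Suppose that $|H|\ge d+\epsilon N$ and Assumptions 1 and 2 hold. Set
$$
\beta=\min\Big\{1,\sqrt{\frac{L\Delta N}{\sigma^2T}}\Big\},\qquad
\alpha=\sqrt{\frac{\Delta}{LT(N/\beta+\bar\tau)}} .
$$
Then Algorithm 1 uses at most $\ell T$ replies and returns at most $\ell$ points. For a constant $C'$ depending only on $\epsilon$,
$$
\mathbb E\min_{x\in\mathcal X}\|\nabla f(x)\|\le C'\left[\Big(\frac{L\Delta\sigma^2N}{T}\Big)^{1/4}+\Big(\frac{L\Delta(N+\bar\tau)}{T}\Big)^{1/2}+B\right].
$$

**Remark 2.4 (Feedback models).**

1. **First order.** Here $B=0$, and the rate is $O(T^{-1/4})$. If the gradient noise has covariance at most $\Sigma$, we may take $\sigma^2\le\operatorname{tr}\Sigma$. The leading term is then that of adversary-free SGD with $T/N$ full stochastic gradients.
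2. **Zeroth order.** Central differences with radius $\lambda$ and evaluation variance $K$ give $B\le L\lambda\sqrt d/2$ and $\sigma^2\le NK/\lambda^2$. Taking $\lambda=T^{-1/6}$ yields $O(T^{-1/6})$. If the two evaluation noises coincide, then $\sigma=0$, and $\lambda=T^{-1/2}$ yields $O(T^{-1/2})$.

**Remark 2.5 (Optimality of the threshold).** Suppose $|H|<d$, and choose a unit vector $v$ orthogonal to all honest directions. The objectives $\frac L2\|x-x_0-\xi v\|^2$, for $0\le\xi\le R:=\sqrt{2\Delta/L}$, produce identical honest replies. A list of size $\ell$ comes within $R/(4\ell)$ of the minimizer for at most half of these $\xi$. Thus every algorithm has expected error at least $LR/(8\ell)$ for some $\xi$, however long it runs.

Our last result concerns Assumption 6 of Paul et al. (2026), with one direction per worker and $q$ adversaries.

**Theorem 2.6 (Limit of the $\ell_1$ condition).** Suppose that $\sum_{w\in\Gamma}|a_w^\top x|<\sum_{w\notin\Gamma}|a_w^\top x|$ for all $x\ne0$ and all $\Gamma\subseteq[N]$ with $|\Gamma|\le q$. Then
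$$
q/N<p^*+4d^{-1/4},\qquad p^*=\mathbb P\big(|Z|>\sqrt{2\ln2}\big)\approx0.239,
$$
where $Z$ is standard normal.

## 3 Outline of Proofs of Main Results

Theorems 2.1 and 2.3 both follow from one guarantee for the subroutine.

**Proposition 3.1 (Fit or split).** For every $\epsilon\in(0,1)$ there are positive constants $N_0,\ell_0,\kappa,\mu$ such that, for $N\ge N_0$ and $1\le d\le(1-\epsilon)N$, there are a matrix $A$ with $\|A\|\le1$ and a polynomial-time routine $\mathsf{Fit}$ as follows. On input $(I,y)$, it returns $\hat g$, $r\ge0$, and at most $\ell_0$ children $I'\subset I$, each with $|I\setminus I'|\ge\mu N$. For every $g\in\mathbb R^d$ and $H\subseteq I$ with $|H|\ge d+\epsilon N/2$, writing $\nu=\|(y-Ag)_H\|$:

(a) $\|\hat g-g\|\le r+\kappa\nu$;

(b) if $r>\kappa\nu$, some child satisfies $|H\setminus I'|\le\frac\epsilon2|I\setminus I'|$.

### 3.1 Outline of Proof of Proposition 3.1

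The argument has five steps.

*Step 1 (Stable zero counting).* Codewords are values of meromorphic functions, as in algebraic-geometry codes (Goppa, 1981). Our surface consists of $\Theta(N)$ spheres, called sheets, glued along an expander. We show that a function with more approximate zeros than poles is small on almost every sheet, with a constant independent of $N$. The proof is a length–area argument, related to the degree bound of Yang and Yau (1980).

*Step 2 (Interpolation).* From $y$ we compute an algebraic differential equation of bounded order $s$. By Step 1, every candidate codeword nearly satisfies it on almost every sheet. The idea of interpolating with derivatives that were never transmitted, and of limiting their weighted degree, is due to Brakensiek et al. (2026); see also Jeronimo (2026). We prove the version we need.

*Step 3 (Local lists).* On each sheet, the equation confines the first $b\gg s$ Taylor coefficients to $O(\delta^{-s})$ cubes of side $\delta$. Exact decoders solve such equations globally (Kopparty, 2015). Working on each sheet separately prevents errors from accumulating.

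*Step 4 (Joining the lists).* We impose the constraints of a high-rate Tanner code on these coefficients. An eigenvalue computation then joins the local lists into a global list of constant size. List recovery of such codes over finite alphabets was studied by Hemenway and Wootters (2018). Our proof adapts the independence argument of Zyablov and Pinsker (1981) and the local-to-global argument of Barak et al. (2011).

*Step 5 (Choosing the scale).* Steps 2–4 improve an estimate by a fixed factor. We apply them at the scale of the residuals of an $\ell_1$ fit. The largest residuals of the improved estimate then belong almost entirely to adversaries.

### 3.2 Outline of Proofs of Theorems 2.1, 2.3 and 2.6

The trusted sets form a tree of bounded size. By (b), some branch retains nearly all honest workers until it reaches a node where (a) is accurate. For learning, we combine this fact with a normalized-momentum analysis in the style of Cutkosky and Mehta (2020). For Theorem 2.6, we normalize the directions and test the $\ell_1$ condition at a Gaussian vector.

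## 4 Conclusion and Future Work

If a constant-size list is allowed, not knowing the honest workers costs only $\epsilon N$ additional honest workers and a constant factor in the rate. This holds with scalar messages, stale replies and polynomial-time computation.

The result establishes what is possible, and the method is not practical as it stands. Its constants are enormous and partly obtained by compactness. We prove that the offline table exists, but do not analyze the cost of computing it or the bit complexity of decoding. Practical constants, near-linear decoding time and heterogeneous objectives remain open.

## References

- Barak, Raghavendra and Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Brakensiek, Chen, Putterman, Zhang and Zheng (2026). Algorithmic list decoding of Reed–Solomon codes up to capacity in the low-rate regime. Preprint, cited from memory.
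- Charikar, Steinhardt and Valiant (2017). Learning from untrusted data. *STOC*.
- Chen, Wang, Charles and Papailiopoulos (2018). DRACO: Byzantine-resilient distributed training via redundant gradients. *ICML*.
- Cutkosky and Mehta (2020). Momentum improves normalized SGD. *ICML*.
- Donoho, Javanmard and Montanari (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inf. Theory*.
- Dwork, McSherry and Talwar (2007). The price of privacy and the limits of LP decoding. *STOC*.
- Fawzi, Tabuada and Diggavi (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Autom. Control*.
- Ganesh, Reiffers-Masson and Thoppe (2023). Online learning with adversaries: a differential-inclusion analysis. *CDC*.
- Goppa (1981). Codes on algebraic curves. *Soviet Math. Dokl.*
- Guruswami and Rudra (2008). Explicit codes achieving list decoding capacity. *IEEE Trans. Inf. Theory*.
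- Hemenway and Wootters (2018). Linear-time list recovery of high-rate expander codes. *Inf. Comput.*
- Hoory, Linial and Wigderson (2006). Expander graphs and their applications. *Bull. AMS*.
- Jeronimo (2026). Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. Preprint, cited from memory.
- Karmalkar, Klivans and Kothari (2019). List-decodable linear regression. *NeurIPS*.
- Karmalkar and Price (2019). Compressed sensing with adversarial sparse noise via L1 regression. *SOSA*.
- Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*.
- Kopparty (2015). List-decoding multiplicity codes. *Theory of Computing*.
- Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
- Pan (2016). How bad are Vandermonde matrices? *SIAM J. Matrix Anal. Appl.*
- Paul, Roy, Talagani, Ganesh, Thoppe and Reiffers-Masson (2026). Adversary-robust learning from fully asynchronous directional derivative estimates. arXiv:2605.09337.
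- Raghavendra and Yau (2020). List decodable learning via sum of squares. *SODA*.
- Wang (2014). Random matrices and erasure robust frames. arXiv:1403.5969.
- Yang and Yau (1980). Eigenvalues of the Laplacian of compact Riemann surfaces and minimal submanifolds. *Ann. Scuola Norm. Sup. Pisa*.
- Yomdin and Comte (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.
- Zyablov and Pinsker (1981). List concatenated decoding. *Probl. Inf. Transm.*

## Appendix A: Mathematical Preliminaries

For $x\in\mathbb R^n$, the averaged norms are $|x|_1=\frac1n\sum_i|x_i|$ and $|x|_2=\|x\|/\sqrt n$. We use the following known results.

**(F1) Expanders** (Gabber–Galil; Hoory et al., 2006, Theorem 8.2). For every perfect square $S$, there are four permutations of $[S]$ whose associated 8-regular multigraph has all nontrivial eigenvalues at most $5\sqrt2$ in absolute value. Consequently, a set of $j\le S/2$ vertices has at least $(8-5\sqrt2)j/2$ outgoing edges, and at least $j/18$ outside neighbors.

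**(F2) Euclidean sections** (Kashin, 1977). For every $\gamma>0$ there is $\Lambda\ge1$ such that every $\mathbb R^N$ has a subspace $V$ of codimension at most $\gamma N$ on which $|x|_2\le\Lambda|x|_1$.

If $x\in V$ and $|x_w|\le h$ outside $N/(4\Lambda^2)$ coordinates, then Cauchy–Schwarz gives $|x|_1\le h+|x|_2/(2\Lambda)$. Hence
$$|x|_2\le2\Lambda h.\tag{1}$$

**(F3) Riemann's inequality.** On a compact Riemann surface of genus $\mathfrak g$, a line bundle of degree $j$ has at least $j+1-\mathfrak g$ linearly independent holomorphic sections.

**(F4) Covering numbers** (Yomdin and Comte, 2004, Chapter 5). A semialgebraic subset of $[-M,M]^b$ of dimension at most $s$ meets at most $C_0\delta^{-s}$ closed grid cubes of side $\delta\le1$. The constant depends only on $M,b,s$ and the number and degrees of the defining polynomials.

**(F5) Lewis position** (Lewis, 1978). Vectors spanning $\mathbb R^d$ can be mapped by an invertible linear map to vectors $r_wu_w$ with $r_w\ge0$, $\|u_w\|=1$ and $\sum_wr_wu_wu_w^\top=I_d$.

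## Appendix B: Proof of the Fit-or-Split Guarantee (Proposition 3.1)

Fix $\gamma=1/\lceil44/\epsilon\rceil$. Lemma B.1 supplies $s,m,\mathcal E$, and we set $b=11s/\gamma$. The remaining constants depend only on $\epsilon$ and are chosen in the order
$$
\Lambda,\theta;\quad\mu,\zeta;\quad\rho,\eta;\quad\omega,M,C_0;\quad\delta,D,\ell_0;\quad\nu_1,\nu_0;\quad\kappa;\quad N_0 .
$$
The constant $D$ will be an even power of 8. We first treat $N=bS$, where $S=DS_1$ and $S_1$ is a perfect square, and assume $d+11\gamma N\le N$. Other values of $N$ are handled at the end.

### B.1 Interpolation with Unobserved Derivatives

For $Q=\sum_{e\in\mathcal E}Q_e(t)Y_0^{e_0}\cdots Y_s^{e_s}$, let $Q[F]$ be the result of substituting $Y_j=F^{(j)}$. Analytic functions in this subsection have real Taylor coefficients.

**Lemma B.1.** There are integers $s,m\ge1$ and a set $\mathcal E\subset\mathbb Z_{\ge0}^{s+1}$ of exponents of total degree at most $(1+\gamma)m$ with the following property. For all $t_*,y\in\mathbb R$, fewer than $\gamma m|\mathcal E|$ homogeneous linear conditions on the first $m$ Taylor coefficients of the $Q_e$ at $t_*$ ensure that $Q[F]$ vanishes to order at least $m$ at $t_*$ for every analytic $F$ with $F(t_*)=y$.

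*Proof.* Put $h_s=\sum_{j\le s}1/j$ and $a=(1+\gamma/4)s/h_s$. Define $\mathcal E$ by
$$
e_0\le\gamma m/2,\qquad\sum_{j\ge1}e_j\le(1+\gamma/2)m,\qquad\sum_{j\ge1}je_j\le am .
$$
Let $v(a)$ be the volume of $\{\xi\in\mathbb R_{\ge0}^s:\sum_j j\xi_j\le a\}$. For a uniform point of this simplex, $\mathbb E\sum_j\xi_j=ah_s/(s+1)\le1+\gamma/4$. By Markov's inequality, $\sum_j\xi_j\le1+\gamma/2$ with probability at least $\gamma/6$. Thus, for fixed $s$ and $m\to\infty$,
$$
|\mathcal E|\ge(1-o(1))\,\gamma^2m^{s+1}v(a)/12 .
$$

Write $u=t-t_*$. If $F(t_*)=y$, Taylor expansion about $t$ shows that the functions $Y_j=F^{(j)}(t)$ satisfy
$$
Y_0=y-\sum_{j=1}^s\frac{(-u)^j}{j!}Y_j+u^{s+1}Z
$$
for some analytic $Z$. Substitute this expression into $Q$, treating $Z,Y_1,\dots,Y_s$ as indeterminates, and expand each $Q_e$ in $u$. Require the coefficient of every monomial $u^iZ^lY_1^{c_1}\cdots Y_s^{c_s}$ with $i<m$ to vanish. These conditions imply the stated conclusion.

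Any such monomial that occurs has $(s+1)l<m$ and $\sum_jjc_j\le am+i<(a+1)m$. The number of conditions is therefore at most $(1+o(1))m^{s+2}v(a+1)/(s+1)$. Finally,
$$
\frac{v(a+1)}{v(a)}\le\exp(s/a)=\exp\Big(\frac{h_s}{1+\gamma/4}\Big)=o(s)\qquad(s\to\infty).
$$
Choose $s$ large, and then $m$ large. ∎

### B.2 The Surface and Stable Zero Counting

Let $\pi_2,\dots,\pi_5$ be the permutations of $[S]$ from (F1), and put
$$
W=\{z\in\mathbb C:|z-j|>1/16\text{ for }j=2,\dots,9\}.
$$
Take one sheet $\{v\}\times(W\cup\{\infty\})$ for each $v\in[S]$. For $j=2,\dots,5$, identify
$$
\Big(v,\ j+\frac u8\Big)\sim\Big(\pi_j(v),\ j+4+\frac1{8u}\Big),\qquad \tfrac12<|u|<2 .
$$
This gives a compact connected Riemann surface. Its Euler characteristic is $-6S$, so its genus is $3S+1$. Each point has at most two representatives $(v,z)$.

Let $\mathcal L_k$ consist of the meromorphic functions $G=(G_v)$ that satisfy $G_v(\bar z)=\overline{G_v(z)}$ and have poles only at the points $(v,\infty)$, of order at most $k$. Conjugation respects the gluing, so (F3) gives $\dim_{\mathbb R}\mathcal L_k\ge(k-3)S$. Also $\mathcal L_k\mathcal L_{k'}\subseteq\mathcal L_{k+k'}$. A nonconstant $G\in\mathcal L_k$ takes each value at most $kS$ times, counted with multiplicity.

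For $S=1$, the genus is 4 and the tangent bundle has degree $-6$. By (F3), there is a nonzero real vector field $X(z)\,d/dz$ whose only pole is at $\infty$, of order at most 10. Thus $X$ is holomorphic on $W$ and $X(z)=O(|z|^{12})$. The gluing maps do not depend on $S$, so for every $S$ the operator $\partial G=XG'$ maps $\mathcal L_k$ into $\mathcal L_{k+11}$.

Choose $z_0\in(0,1)$ with $X(z_0)\ne0$, and let $z(t)$ be the flow of $X$ from $z_0$. After multiplying $X$ by a small positive constant, this flow maps $\{|t|<3\}$ biholomorphically into $\{|z|<1\}$. It is real for real $t$, and $\partial=d/dt$. All Taylor coefficients below refer to $t$. Mark the points $t_i=i/b$, $0\le i\le b$, on every sheet, and put $\|G_v\|_\infty=\max_{|z|\le1}|G_v(z)|$.

**Lemma B.2 (Stable zero counting).** Given integers $k,\bar m\ge1$ and $\eta>0$, there is $K=K(k,\bar m,b,\eta)$, independent of $S$, with the following property. Let $G\in\mathcal L_k$, and let integers $0\le m_{v,i}\le\bar m$ have sum at least $(k+1)S$. Suppose that the first $m_{v,i}$ Taylor coefficients of $G_v$ at $t_i$ are at most $h$ in absolute value, for all $v,i$. Then $\|G_v\|_\infty\le Kh$ on all but $\eta S$ sheets.

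*Proof.* If $h=0$, then $G$ has too many zeros and vanishes. The claim is also immediate for constant $G$. Assume $h>0$ and $G$ is nonconstant.

Choose $\delta_0\in(0,1/16]$, depending only on $b$, so that the discs $|z-z(t_i)|\le2\delta_0$ are disjoint and lie in the respective regions $|t-t_i|\le1/2$.

*A short level curve.* Let $l_v(u)$ be the length of $\{z\in W:|z|<20,\ |G_v(z)|=u\}$. For $R>0$, let $\Omega_v$ be the part of $W\cap\{|z|<20\}$ where $2h<|G_v|<2he^R$. By change of variables,
$$
\sum_v\int_{\Omega_v}|G_v'/G_v|^2\le2kS\cdot2\pi R .
$$
The total area of the $\Omega_v$ is at most $400\pi S$. The coarea formula and Cauchy–Schwarz give
$$
\int_{2h}^{2he^R}\sum_vl_v(u)\,\frac{du}u=\sum_v\int_{\Omega_v}|G_v'/G_v|\le40\pi S\sqrt{kR}.
$$
Fix $u\in(2h,2he^R)$ with $\sum_vl_v(u)\le40\pi S\sqrt{k/R}$. Call a sheet *clean* if $l_v(u)<\delta_0$, and let $n_*$ be the number of other sheets. Choose $R$, independently of $S$ and $G$, large enough that
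$$
19n_*<S\min\{\eta,\ 1/(\bar m(b+1))\}.\tag{2}
$$

*Coloring the clean sheets.* Distance from a point and imaginary part are 1-Lipschitz functions. On a clean sheet we can therefore choose the following curves so that they miss the level set:

- an outer circle about $0$, of radius in $(10,20)$;
- a circle about each $j=2,\dots,9$, of radius in $(1/16,1/8)$;
- a circle about each $z(t_i)$, of radius in $(\delta_0,2\delta_0)$;
- a horizontal line of height in $(0,\delta_0)$, restricted to the region between the outer circle and the circles about $2,\dots,9$.

Their union is connected. Call the sheet *high* if $|G_v|>u$ on this union, and *low* if $|G_v|<u$ there. On a low sheet, the maximum principle gives $\|G_v\|_\infty<u$.

Adjacent clean sheets have the same color. Indeed, the gluing carries a chosen circle of one sheet to a circle of radius in $(1/8,1/4)$ on the other, and this circle meets the other sheet's horizontal line. By (F1), the smaller color class therefore has at most $18n_*$ sheets.

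*Counting zeros.* Let $P$ be the polynomial formed from the first $m_{v,i}$ Taylor terms of $G_v$ at $t_i$. On the circle about $z(t_i)$, we have $|P|\le2h<u$. If the sheet is high, Rouché's theorem shows that $G_v$ has as many zeros inside as $G_v-P$, hence at least $m_{v,i}$.

High sheets thus carry total multiplicity at most $kS$. It follows that at least $S/(\bar m(b+1))$ sheets are not high. By (2), more than $18n_*$ sheets are low. Hence at most $18n_*$ are high, and all but $19n_*<\eta S$ sheets are low. Take $K=2e^R$. ∎

Set $k=\lceil d/S\rceil+4\gamma b+3$. Then
$$
(k-3)S\ge d+4\gamma N,\qquad(k+1)S\le d+5\gamma N.\tag{3}
$$
Since $k\le b$, constants can be chosen uniformly in $d$. Define $\mathsf E,\mathsf J:\mathcal L_k\to(\mathbb R^b)^S=\mathbb R^N$ as follows. On each sheet, $\mathsf EF$ lists the values at $t_1,\dots,t_b$, and $\mathsf JF$ lists the first $b$ Taylor coefficients at $0$. Both maps are injective because $N>kS$. Let $V$ be as in (F2).

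**Lemma B.3.** There is $\theta\in(0,1]$ such that every $F\in\mathcal L_k$ with $\mathsf EF,\mathsf JF\in V$ satisfies:

(i) if $|(\mathsf EF)_w|\le h$ for at least $d+5\gamma N$ indices, then $|\mathsf EF|_2\le h/\theta$;

(ii) $\theta|\mathsf EF|_2\le|\mathsf JF|_2\le|\mathsf EF|_2/\theta$.

*Proof.* By Cauchy's estimate, the entries of both vectors on sheet $v$ are bounded by $\|F_v\|_\infty$. Hence, whenever Lemma B.2 applies to $F$ with threshold $h$, taking $\eta=1/(4\Lambda^2)$ and using (1) bounds both norms by $2\Lambda Kh$. With multiplicities zero or one, this proves (i).

For (ii), note that $(1-\gamma)N\ge(k+1)S$. At least $(1-\gamma)N$ entries of $\mathsf EF$ are bounded by $|\mathsf EF|_2/\sqrt\gamma$, which gives the upper bound. On at least $(1-\gamma)S$ sheets, all $b$ entries of $\mathsf JF$ are bounded by $\sqrt{b/\gamma}\,|\mathsf JF|_2$. Multiplicity $b$ at $t_0$ on these sheets gives the lower bound. ∎

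### B.3 Approximate Solutions on One Sheet

Fix integers $\omega,M\ge1$, and put $p=\omega+2m(s+1)b$. Let $\mathcal Q$ be the compact set of $Q\in\mathbb R[t,Y_0,\dots,Y_s]$ such that:

- $Q$ has degree less than $p$ in $t$ and total degree at most $2m$ in $Y$;
- all its coefficients lie in $[-M,M]$;
- some coefficient of $t$-degree less than $\omega$ has absolute value at least 1.

Consider polynomials $F$ of degree less than $p+s$, with coefficients in $[-M,M]$, for which the first $p$ coefficients of $Q[F]$ lie in $[-\nu,\nu]$. Let $\mathcal Z(Q,\nu)\subset\mathbb R^b$ be the set of vectors formed by their first $b$ coefficients.

For integer $1/\delta$, put $\mathcal G=\delta\mathbb Z^b\cap[-M,M]^b$. Let $Z_\delta(Q,\nu)$ be the set of $z\in\mathcal G$ for which $z+[0,\delta]^b$ meets $\mathcal Z(Q,\nu)$.

**Lemma B.4.** There is $C_0\ge1$ such that, for every such $\delta$, some $\nu_1>0$ satisfies $|Z_\delta(Q,\nu_1)|\le C_0\delta^{-s}$ for all $Q\in\mathcal Q$. This set can be computed from $Q$ in constant time.

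*Proof.* Put $p_j=\omega+j(s+1)b$. We prove the following claim by induction on $j\le2m$. If $\deg_YQ\le j$ and $Q\not\equiv0\pmod{t^\omega}$, then
$$
\{F\bmod t^b:\ \deg F<p+s,\ Q[F]\equiv0\ (\mathrm{mod}\ t^{p_j})\}
$$
has dimension at most $s$.

If $Q\bmod t^\omega$ does not involve $Y$, the set is empty. This covers $j=0$. Otherwise, some partial derivative $Q_{Y_i}$ is nonzero modulo $t^\omega$. By induction, the solutions with $Q_{Y_i}[F]\equiv0\pmod{t^{p_{j-1}}}$ contribute dimension at most $s$.

The remaining solutions form a semialgebraic set, hence a finite union of smooth manifolds. Suppose that its image has dimension greater than $s$. At some point $F$, there are then tangent vectors $\dot F_0,\dots,\dot F_s$ that are linearly independent modulo $t^b$. They satisfy
$$
\sum_{l=0}^sQ_{Y_l}[F]\,\dot F_a^{(l)}\equiv0\pmod{t^{p_j}},\qquad a=0,\dots,s .
$$
Multiplying by the adjugate matrix gives $Q_{Y_i}[F]\cdot\mathrm{Wr}\equiv0\pmod{t^{p_j}}$, where $\mathrm{Wr}$ is the Wronskian of the $\dot F_a$.

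After a change of basis, the $\dot F_a$ have distinct vanishing orders $o_a<b$ at $0$. The coefficient of $t^{\sum_ao_a-s(s+1)/2}$ in $\mathrm{Wr}$ is a nonzero multiple of the Vandermonde determinant of these orders. So $\mathrm{Wr}$ has order less than $(s+1)b$. Since $Q_{Y_i}[F]$ has order less than $p_{j-1}$, this is a contradiction, and the claim follows.

By quantifier elimination, the sets $\mathcal Z(Q,0)$ have uniformly bounded descriptions. Thus (F4) gives $|Z_\delta(Q,0)|\le C_0\delta^{-s}$.

If no positive $\nu_1$ worked, there would be $Q_n\to Q$ in $\mathcal Q$ and $\nu_n\to0$ such that every $\mathcal Z(Q_n,\nu_n)$ meets the same collection of more than $C_0\delta^{-s}$ cubes. Taking limits of the corresponding polynomials $F$ shows that $\mathcal Z(Q,0)$ meets all these cubes, a contradiction.

Finally, each condition $z\in Z_\delta(Q,\nu_1)$ is a fixed semialgebraic condition on $Q$, so it can be tested in constant time. ∎

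### B.4 Joining the Local Lists

Write $\lfloor x\rfloor_\delta$ for coordinatewise rounding down to $\delta\mathbb Z$.

**Lemma B.5.** Given $0<\rho\le\gamma/8$ and $M,C_0\ge1$, there are constants $\delta,D,\ell_0$ with the following property. For every square $S_1$ and $S=DS_1$, there are a subspace $U\subset(\mathbb R^b)^S$ of codimension at most $2\gamma N$ and a polynomial-time algorithm. Given sets $Z_v\subseteq\mathcal G$ of size at most $C_0\delta^{-s}$, it returns at most $\ell_0$ vectors. If $x\in U$, $|x|_2\le1$, and $\lfloor x_v\rfloor_\delta\in Z_v$ on all but $\rho^8S$ sheets, then some output $\tilde x$ has $|\tilde x-x|_1\le6\rho$.

*Proof.* For $D=8^{2j}$, take the bipartite double cover of the $2j$-th power of the graph (F1) on $S_1$ vertices. Its normalized biadjacency matrix $P$ satisfies
$$\|P-\mathbf 1\mathbf 1^\top/S_1\|\le\lambda:=(5\sqrt2/8)^{2j}.$$
Identify its $S$ edges with the sheets. For a vertex $u$, let $x_u\in\mathbb R^{bD}$ collect the blocks on its edges. For a matrix $\Phi\in\mathbb R^{\gamma bD\times bD}$ chosen below, let $U=\{x:\Phi x_u=0\text{ for all }u\}$. Its codimension is at most $2\gamma N$.

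**Step 1: Short lists at each vertex.** Given lists on the $D$ edges at $u$, call $\xi\in\delta\mathbb Z^{bD}$ *admissible* if $|\xi|_2\le\rho^{-2}+1$ and all but $\rho^4D$ of its blocks belong to their lists.

To specify such a vector, choose the exceptional edges, the list entries on the other edges, the integer parts of all coordinates, and the fractional parts on exceptional edges. The norm bound leaves only exponentially many choices, in $D$, for the integer parts. The number of admissible vectors is therefore at most
$$
(C_1\delta^{-s-\rho^4b})^D\le(C_1\delta^{-\gamma b/4})^D,
$$
where $C_1$ is independent of $\delta$ and $D$. Let $\mathcal S_u$ consist of the admissible $\xi$ with $\|\Phi\xi\|\le3\delta bD$.

Draw $\Phi$ with independent standard normal entries. Call a tuple *separated* if each member has $|\cdot|_2$-distance at least $\sqrt\delta$ from the span of its predecessors. In such a tuple, conditionally on the images of its predecessors, $\Phi\xi$ is Gaussian with covariance at least $\delta bD$ times the identity. Bounding its density by the maximum shows that $\|\Phi\xi\|\le3\delta bD$ has conditional probability at most $(9e\delta/\gamma)^{\gamma bD/2}$.

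Fix $\delta\le\rho^2/100$, with $1/\delta$ an integer, so small that $C_1\delta^{-\gamma b/4}(9e\delta/\gamma)^{\gamma b/2}\le1/2$. Put $n_1=|\mathcal G|+2$. For fixed lists, $\mathcal S_u$ contains a separated $n_1$-tuple with probability at most $2^{-Dn_1}$. There are at most $2^{D|\mathcal G|}$ choices of lists, so the total failure probability is at most $4^{-D}$. Also, $\|\Phi\|>3\sqrt{bD}$ has probability at most $e^{-bD/2}$. Fix $\Phi$ for which neither failure occurs.

Each $\mathcal S_u$ now lies within $\sqrt\delta$ of a subspace of dimension less than $n_1$. By enumeration, find a maximal subset $\mathcal N_u\subseteq\mathcal S_u$ with pairwise distances at least $3\sqrt\delta$. Projecting onto that subspace and comparing volumes gives $|\mathcal N_u|\le\ell_1$, for an integer $\ell_1$ **independent of $D$**.

**Step 2: A subspace close to every candidate.** A bar denotes coordinatewise clipping to $[-1/\rho,1/\rho]$. Let $\Pi_u$ project onto the eigenvectors of $(bD)^{-1}\sum_{\xi\in\mathcal N_u}\bar\xi\bar\xi^\top$ with eigenvalue at least $\delta$. Then
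$$
\operatorname{rank}\Pi_u\le\ell_1,\qquad|\bar\xi-\Pi_u\bar\xi|_2\le\sqrt\delta\quad(\xi\in\mathcal N_u),\qquad(\Pi_u)_{ww}\le\frac{K_1}{bD},\tag{4}
$$
where $K_1=\ell_1/(\rho^2\delta)$. Let $\Pi_L$ and $\Pi_R$ be the direct sums of the $\Pi_u$ over the two sides. Let $\mathcal Y$ be the span of the eigenvectors of $\Pi_L+\Pi_R$ with eigenvalue at least $3/2$. The algorithm returns a $\rho$-net of the $|\cdot|_2$-unit ball of $\mathcal Y$.

Let $x$ be as in the statement. By Markov's inequality, $\lfloor x_u\rfloor_\delta$ is admissible at all but a $2\rho^4$ fraction of the vertices on each side. At these vertices it lies in $\mathcal S_u$, because $\Phi x_u=0$. Clipping is 1-Lipschitz, so $\bar x_u$ is within $5\sqrt\delta$ of the range of $\Pi_u$. At the other vertices, $|\bar x_u|_2\le1/\rho$. Hence
$$
|\bar x-\Pi_L\bar x|_2^2\le25\delta+2\rho^2\le4\rho^2,
$$
and likewise for $\Pi_R$. The matrix $2I-\Pi_L-\Pi_R$ is positive semidefinite and at least $1/2$ on $\mathcal Y^\perp$. So $\bar x$ is within $4\rho$ of $\mathcal Y$. Since $|x-\bar x|_1\le\rho|x|_2^2\le\rho$, some output is within $6\rho$ of $x$ in $|\cdot|_1$.

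**Step 3: The dimension $k_*$ of $\mathcal Y$ is bounded.** Assume $k_*\ge1$. Let the columns of $O_u$ be an orthonormal basis of the range of $\Pi_u$, embedded in $\mathbb R^N$, and let $O=[O_u]_u$. Then $OO^\top=\Pi_L+\Pi_R$. Distinct vertices on the same side have $O_u^\top O_{u'}=0$. For opposite sides, summing over shared coordinates and using (4) gives $\|O_u^\top O_{u'}\|_F\le K_1P_{uu'}$.

Let the columns of $\Psi$ be $k_*$ orthonormal eigenvectors of $O^\top O$ with eigenvalues at least $3/2$. Write $\Psi_u$ for its row blocks. The diagonal blocks of $O^\top O$ contribute $k_*$ to $\operatorname{tr}(\Psi^\top O^\top O\Psi)$. Therefore, summing over left vertices $u$ and right vertices $u'$,
$$
k_*/4\le K_1\sum P_{uu'}\|\Psi_u\Psi_{u'}^\top\|_F .
$$
Put $\psi_u=\|\Psi_u\|_F$ and $\Sigma_u=\Psi_u^\top\Psi_u/\psi_u$, with $\Sigma_u=0$ if $\psi_u=0$. Then $\sum_u\psi_u^2=k_*$, $\|\Sigma_u\|_F\le\psi_u$, and $\|\Psi_u\Psi_{u'}^\top\|_F^2=\psi_u\psi_{u'}\langle\Sigma_u,\Sigma_{u'}\rangle$.

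Let $\Sigma_L,\Sigma_R$ be the sums of the $\Sigma_u$ over each side. Cauchy–Schwarz and the spectral bound on $P$ give
$$
\Big(\frac{k_*}{4K_1}\Big)^2\le k_*\sum P_{uu'}\langle\Sigma_u,\Sigma_{u'}\rangle\le k_*\Big(\lambda k_*+\frac{\langle\Sigma_L,\Sigma_R\rangle}{S_1}\Big).
$$
We have $\operatorname{tr}\Sigma_L\le\sqrt{S_1k_*}$. For a unit vector $a$, also $a^\top\Sigma_Ra\le\sum_{u'}\|\Psi_{u'}a\|\le\sqrt{S_1}$. Hence $\langle\Sigma_L,\Sigma_R\rangle\le S_1\sqrt{k_*}$, and
$$1/(16K_1^2)\le\lambda+k_*^{-1/2}.$$
Since $K_1$ is independent of $D$, we can choose $D$ with $\lambda\le1/(32K_1^2)$. Then $k_*\le(32K_1^2)^2$, and the net has bounded size $\ell_0$. ∎

### B.5 The Code and Decoding at One Scale

Set
$$
\mu=\frac{(\gamma\theta)^2}{32},\qquad\zeta=\frac{\gamma^2\theta^3\sqrt{\gamma\mu}}{28},\qquad\rho=\min\Big\{\frac\gamma8,\frac{\zeta\theta}{12\Lambda}\Big\},\qquad\eta=\rho^8 .
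$$
Put $k_0=\gamma mb+3$ and $\omega=\lceil4(k_0+1)/\eta\rceil$. With $K$ from Lemma B.2, choose an integer
$$
M\ge\max\Big\{K\big(k_0,\omega,b,\tfrac{\eta}{4|\mathcal E|}\big),\ \gamma^{-1/2}\max_{k'\le b}K\big(k',1,b,\tfrac\eta4\big)\Big\}.
$$
Take $C_0$ from Lemma B.4, then $\delta,D,\ell_0,U$ from Lemma B.5, and then $\nu_1$ from Lemma B.4.

The constraints $\mathsf EF\in V$ and $\mathsf JF\in V\cap U$ have codimension at most $4\gamma N$. By (3), they hold on a $d$-dimensional subspace $\mathcal W\subseteq\mathcal L_k$. The code is $\mathcal C=\mathsf E\mathcal W$, and the columns of $A$ are an orthonormal basis of $\mathcal C$.

**Lemma B.6.** There are $\nu_0\in(0,1]$ and a polynomial-time algorithm that maps $y\in\mathbb R^N$ to at most $\ell_0$ codewords, with the following property. If $c\in\mathcal C$, $|c|_2\le\theta$, and $|c_w-y_w|\le\nu_0$ for at least $d+10\gamma N$ indices, then some output $c'$ has $|c'-c|_2\le\zeta$.

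*Proof.* The algorithm has four steps.

1. Find a nonzero $Q=\sum_{e\in\mathcal E}Q_eY^e$, with $Q_e\in\mathcal L_{k_0}$, satisfying the conditions of Lemma B.1 at each sample point $w$ with value $y_w$. There are at least $\gamma mN|\mathcal E|$ unknowns and fewer equations, so $Q$ exists.
2. Let $h_v$ be the largest absolute value among the first $\omega$ Taylor coefficients at $0$ of the $Q_e$ on sheet $v$. Divide $Q$ by the $\lceil\eta S/4\rceil$-th smallest $h_v$. This number is positive, since otherwise every $Q_e$ would have more than $k_0S$ zeros.
3. Let $Q_v$ be the Taylor expansion of $Q$ at $0$ on sheet $v$, truncated modulo $t^p$. Set $Z_v=Z_\delta(Q_v,\nu_1)$ if $Q_v\in\mathcal Q$, and $Z_v=\emptyset$ otherwise.
4. Apply Lemma B.5. For each output $\tilde x$, choose $F'\in\mathcal W$ minimizing $|\tilde x-\mathsf JF'|_1$, and return $\mathsf EF'$.

Write $c=\mathsf EF$ with $F\in\mathcal W$. After the normalization, each of the following fails on at most $\eta S/4$ sheets:

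- $h_v\ge1$, by construction;
- $\max_e\|(Q_e)_v\|_\infty\le M$, by Lemma B.2 with multiplicity $\omega$ on the sheets where $h_v\le1$;
- $\|F_v\|_\infty\le M$, by Lemma B.2, since $|c_w|\le\gamma^{-1/2}$ for at least $(1-\gamma)N$ indices.

Call a sheet *tame* if all three hold. Since $\eta\le\gamma$, at least $d+9\gamma N$ points with $|c_w-y_w|\le\nu_0$ lie on tame sheets.

At such a point $w=(v,t_i)$, the function $Q[F_v+y_w-c_w]$ vanishes to order $m$. On $|t|\le2$ it differs from $Q[F_v]$ by at most a constant times $\nu_0$, because the $Q_e$ and the derivatives of $F_v$ are bounded there. By Cauchy's estimate, the first $m$ Taylor coefficients of $Q[F]$ at $w$ satisfy the same bound.

Globally, $Q[F]=\sum_eQ_e\prod_j(\partial^jF)^{e_j}$ belongs to $\mathcal L_{k_1}$, where $k_1=k_0+\lfloor(1+\gamma)m\rfloor(k+11s)$. By (3) and $11sS=\gamma N$,
$$
(k_1+1)S\le\gamma mN+4S+(1+\gamma)m(d+6\gamma N)\le m(d+9\gamma N).
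$$
Lemma B.2 therefore gives $\|Q[F]_v\|_\infty\le K_2\nu_0$ on all but $\eta S/4$ sheets, where $K_2$ does not depend on $\nu_0\le1$. Set $\nu_0=\min\{1,\nu_1/K_2\}$.

On every tame sheet where this bound holds, Cauchy's estimate gives $Q_v\in\mathcal Q$ and $(\mathsf JF)_v\in\mathcal Z(Q_v,\nu_1)$. Thus $\lfloor(\mathsf JF)_v\rfloor_\delta\in Z_v$ on all but $\eta S$ sheets. Moreover, $\mathsf JF\in U$, and $|\mathsf JF|_2\le1$ by Lemma B.3.

Lemma B.5 now gives an output with $|\tilde x-\mathsf JF|_1\le6\rho$. The corresponding $F'$ has $|\mathsf J(F'-F)|_1\le12\rho$. By (F2) and Lemma B.3, $|\mathsf E(F'-F)|_2\le12\Lambda\rho/\theta\le\zeta$. ∎

### B.6 The Routine Fit

Set $y_w=0$ for $w\notin I$. If $|I|<d+11\gamma N$, return $\hat g=0$, $r=0$ and no children. Otherwise:

1. Choose $\hat c=A\hat g$ minimizing $\sum_{w\in I}|y_w-\hat c_w|$. Let $h$ be the $\gamma N$-th largest of these absolute residuals, and set $r=\sqrt N h/\theta$.
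2. If $h=0$, return no children. Otherwise, put $R=2h/\theta^2$ and apply Lemma B.6 to $(y-\hat c)/R$.
3. For each output $c''$, put $c'=\hat c+Rc''$. Form a child by removing from $I$ the $\lceil\mu N\rceil$ indices with largest $|y_w-c'_w|$.

*Proof of Proposition 3.1.* Put $\kappa=\max\{1/(\theta\sqrt\gamma),\,1/(\nu_0\sqrt\gamma),\,1/\zeta\}$, and assume $N\ge1/\mu$. Let $H\subseteq I$ have at least $d+11\gamma N$ elements. Write $c=Ag$ and $\bar\nu=\nu/\sqrt N$. At least $d+10\gamma N$ indices of $H$ satisfy $|y_w-c_w|\le\bar\nu/\sqrt\gamma$.

*(a)* At least $d+9\gamma N$ of these also satisfy $|y_w-\hat c_w|\le h$. Lemma B.3(i) gives
$$|\hat c-c|_2\le(h+\bar\nu/\sqrt\gamma)/\theta.$$
Multiplying by $\sqrt N$ proves (a).

*(b)* Suppose $r>\kappa\nu$. Then $h>0$, $|\hat c-c|_2\le2h/\theta=\theta R$, and $\bar\nu\le R/\kappa$. Lemma B.6 applies to $(c-\hat c)/R$, so some $c'$ satisfies $|c'-c|_2\le\zeta R$.

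Let $\Gamma$ be the set removed for this $c'$, and put $u=\min_{w\in\Gamma}|y_w-c'_w|$. We first show that $h$ is at most a constant times $u$. With $e=\hat c-c'$, optimality of $\hat c$ and the triangle inequality give
$$
\sum_{w\in I}|e_w|\le2\sum_{w\in\Gamma}|e_w|+2\sum_{w\in I\setminus\Gamma}|y_w-c'_w|\le2\sqrt{2\mu}\,N|e|_2+2Nu .
$$
By Lemma B.3(i), at least $\gamma N$ indices of $I$ have $|e_w|\ge\theta|e|_2$. Since $2\sqrt{2\mu}=\gamma\theta/2$, it follows that $|e|_2\le4u/(\gamma\theta)$.

Outside at most $|\Gamma|+\gamma N/2<\gamma N$ indices of $I$, we have $|y_w-\hat c_w|\le u+\sqrt{2/\gamma}\,|e|_2$. Hence $h\le7u/(\gamma^2\theta)$. In particular, $u>0$ and $R\le14u/(\gamma^2\theta^3)$. Consequently,
$$
|\Gamma\cap H|\le\frac{\|(y-c')_H\|^2}{u^2}\le\frac{N(\bar\nu+\zeta R)^2}{u^2}\le N\Big(\frac{28\zeta}{\gamma^2\theta^3}\Big)^2=\gamma\mu N\le\frac\epsilon2|\Gamma| .
$$

*General $N$.* For large $N$, there is a length $\bar N=bDS_1\in[N,2N]$ with $S_1$ a square. Build the code at this length and keep the first $N$ rows of its matrix. Then $\|A\|\le1$, and the routine applies to every $I\subseteq[N]$. Since $11\gamma\bar N\le\epsilon N/2$, the hypotheses of the proposition imply those used above. ∎

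## Appendix C: Proofs of List Decoding and Convergence Rate (Theorems 2.1 and 2.3)

Starting from $[N]$, repeated calls to $\mathsf{Fit}$ produce a tree of depth at most $1/\mu$ in which each node has at most $\ell_0$ children. Its size is bounded by a constant $\ell$.

Fix $H$ with $|H|\ge d+\epsilon N$. Call $I$ *sound* if $|H\setminus I|\le\frac\epsilon2(N-|I|)$. The root is sound, and every sound set has $|H\cap I|\ge d+\epsilon N/2$. Apply Proposition 3.1 to $H\cap I$. For sound $I$ and $\nu=\|(y-Ag)_H\|$, this gives
$$
\|\hat g-g\|\le r+\kappa\nu,\qquad\text{and}\qquad r\le\kappa\nu\ \text{ unless }I\text{ has a sound child}.\tag{5}
$$

### C.1 Proof of Theorem 2.1

Build the tree for the given $y$, and list the estimates $\hat g$ of all its nodes. By (5), a deepest sound node has $\|\hat g-g\|\le2\kappa\nu$. ∎

### C.2 Tracking Rate

For the analysis, append idle runs so that there are exactly $\ell$. In any one run, put $g_n=\nabla f(x_n)$, $e_n=(y_n-Ag_n)_H$, $\nu_n=\|e_n\|$, and $P=N/\beta+\bar\tau$.

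**Lemma C.1.** For an absolute constant $C_2$,
$$
\frac1T\sum_{n<T}\mathbb E\nu_n^2\le C_2\Big(\frac{L\Delta P}T+B^2+\beta\sigma^2\Big).
$$

*Proof.* Smoothness gives $\|g_{n+1}-g_n\|\le L\alpha$ and $\|e_0\|^2\le\|g_0\|^2\le2L\Delta$. For $w\in H$, let $b_n(w)$ be the conditional mean of the value $Y$ used by the server, minus $a_w^\top g_n$.

By Cauchy–Schwarz and $\|A\|\le1$, staleness within the run contributes a vector of squared norm at most
$$
\tau\sum_{j=\max(0,n-\tau)}^{n-1}\|A(g_{j+1}-g_j)\|^2\le\tau^2L^2\alpha^2 .
$$
A reply from an earlier run can arrive only when $n<\tau$. Replacing it by zero adds at most $|a_w^\top g_0|$. Thus $\|b_n\|\le B+L\alpha\tau+\mathbf 1_{\{n<\tau\}}\|g_0\|$, and
$$
\frac1T\sum_{n<T}\mathbb E\|b_n\|^2\le3B^2+3L^2\alpha^2\bar\tau^2+6L\Delta\bar\tau/T .
$$

Put $\beta'=\beta/N$. If $w\in H$ responds, the conditional second moment of $y_{n+1}(w)-a_w^\top g_n$ is at most $(1-\beta)e_n(w)^2+\beta b_n(w)^2+\beta^2\sigma_w^2$. Averaging over the responder gives
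$$
\mathbb E\big[\|(y_{n+1}-Ag_n)_H\|^2\mid\mathcal F_n\big]\le(1-\beta')\nu_n^2+\beta'(\|b_n\|^2+\beta\sigma^2).
$$
Young's inequality with parameter $\beta'/2$ then yields
$$
\mathbb E\nu_{n+1}^2\le(1-\beta'/2)\mathbb E\nu_n^2+\tfrac32\beta'(\mathbb E\|b_n\|^2+\beta\sigma^2)+3L^2\alpha^2/\beta' .
$$
Sum over $n<T$, divide by $\beta'T/2$, and use $L^2\alpha^2P^2=L\Delta P/T$. ∎

### C.3 Proof of Theorem 2.3

Consider a run whose trusted set is sound, and put $\chi_n=\mathbf 1\{r_n\le\kappa\nu_n\}$. If the iterate moves, then $r_n<\|\hat g_n\|/3$, and (5) gives
$$
\frac{g_n^\top\hat g_n}{\|\hat g_n\|}\ge\tfrac23\|\hat g_n\|-\kappa\nu_n\ge\tfrac12\|g_n\|-\tfrac32\kappa\nu_n .
$$
If it does not move, then $\|g_n\|\le4r_n+\kappa\nu_n$. In both cases, by smoothness,
$$
\chi_n\|g_n\|\le\frac2\alpha\big(f(x_n)-f(x_{n+1})\big)+L\alpha+5\kappa\nu_n.\tag{6}
$$

Let $n_*$ be the index of the run's final stored record. Given the history before the coin at step $n$ is tossed, the event $n_*=n$ has probability
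$$\frac1{n+1}\prod_{j=n+1}^{T-1}\frac j{j+1}=\frac1T.$$
Both soundness and $\chi_n\|g_n\|$ are determined by that history. Summing (6), we obtain for every run
$$
\mathbb E\big[\mathbf 1_{\rm sound}\,\chi_{n_*}\|g_{n_*}\|\big]\le\frac{2\Delta}{\alpha T}+L\alpha+\frac{5\kappa}T\sum_{n<T}\mathbb E\nu_n ,
$$
where idle runs count as unsound.

A deepest sound node has no sound child, so its run has $\chi_{n_*}=1$ by (5). Hence $\min_{x\in\mathcal X}\|\nabla f(x)\|$ is at most the sum of $\mathbf 1_{\rm sound}\chi_{n_*}\|g_{n_*}\|$ over the $\ell$ runs. Lemma C.1 and Jensen's inequality give
$$
\mathbb E\min_{x\in\mathcal X}\|\nabla f(x)\|=O_\epsilon\Big(\sqrt{L\Delta P/T}+B+\sqrt\beta\,\sigma\Big).
$$
Substituting $\beta$ gives the stated bound. ∎

## Appendix D: Proof of the Limit of the $\ell_1$ Condition (Theorem 2.6)

Put $\vartheta=d^{-1/4}$. The condition forces $q<N/2$, so we may assume $\vartheta\le1/10$. It also forces the directions to span $\mathbb R^d$, and it is invariant under invertible linear maps. By (F5), take $a_w=r_wu_w$ with $\sum_wr_wu_wu_w^\top=I_d$. Then
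$$
\sum_wr_w=d,\qquad\sum_{w,w'}r_wr_{w'}(u_w^\top u_{w'})^2=d .
$$

Let $W_0=\{w:r_w\ge\vartheta d/N\}$, which has total weight at least $(1-\vartheta)d$. Choose $t>0$ with $e^{-t^2/2}=1/2+2\vartheta$. For a standard Gaussian vector $x$, define
$$
\Gamma=\{w\in W_0:|u_w^\top x|>t\},\qquad\Xi=\sum_{w\in\Gamma}|a_w^\top x|-\sum_{w\notin\Gamma}|a_w^\top x| .
$$
Since $\mathbb E[|Z|\mathbf 1_{|Z|>t}]=\sqrt{2/\pi}\,e^{-t^2/2}$,
$$
\mathbb E\Xi\ge\sqrt{2/\pi}\,d\,[(1+4\vartheta)(1-\vartheta)-1]\ge\vartheta d .
$$
The derivative of $\mathbb P(|Z|>t)$ with respect to $e^{-t^2/2}$ is $\sqrt{2/\pi}/t$, which is at most 1 when $e^{-t^2/2}\le0.7$. Hence $\mathbb E|\Gamma|\le(p^*+2\vartheta)N$.

For even functions $\phi,\psi$ with Gaussian second moments at most 1, the Hermite expansion gives $|\operatorname{Cov}(\phi(u^\top x),\psi(u'^\top x))|\le(u^\top u')^2$ for unit vectors $u,u'$. Therefore
$$
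\operatorname{Var}\Xi\le d,\qquad\operatorname{Var}|\Gamma|\le\Big(\frac N{\vartheta d}\Big)^2d=\vartheta^2N^2 .
$$
Chebyshev's inequality gives $\mathbb P(\Xi\le0)\le\vartheta^2$ and $\mathbb P(|\Gamma|>(p^*+4\vartheta)N)\le1/4$. So some $x$ has both $\Xi>0$ and $|\Gamma|\le(p^*+4\vartheta)N$. This set violates the inequality in the hypothesis, and hence $q<|\Gamma|\le(p^*+4\vartheta)N$. ∎
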